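# A SHORT PROOF OF LOCAL CUBIC CONVERGENCE FOR TWO GENERALIZATIONS OF THE RAYLEIGH QUOTIENT ITERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give an elementary proof of a theorem of Nikpour, Hüper and Manton: for a real symmetric matrix with distinct eigenvalues, their two refinement algorithms converge locally cubically, up to sign, to all eigenvectors at once. The proof is self-contained and takes no derivatives. It shows that a weighted sum of the column errors cannot increase during a sweep.

The argument also gives an explicit neighbourhood of convergence and an explicit error constant. Both depend only on the ratio of the spread of the spectrum to its smallest gap.

## 1. INTRODUCTION

Near a simple eigenvector of a symmetric matrix, one step of the Rayleigh Quotient Iteration (RQI) reduces an error of size $\varepsilon$ to $O(\varepsilon^3)$ [1, 2]. To refine a whole eigenbasis, Nikpour, Hüper and Manton [3] apply RQI to each estimate in turn. After each update they project either all the other estimates, or only the next one, onto the orthogonal complement of the new vector. Their main theorem states that, when the eigenvalues are distinct, the first of these schemes is locally cubically convergent. A companion theorem says the same of the second.

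The only earlier proof known to us is the sketch in [3], which follows the calculus approach of [4, 5]. It treats a sweep as a smooth map on a product of spheres and argues that the first two derivatives vanish at an eigenbasis. It refers to [4, 5] for the differentiability and convergence properties of RQI, and concludes by appealing to an asymptotic decoupling of the columns. Direct angle estimates have been used for Grassmannian versions of RQI [6], but there a change of basis separates the equations exactly. Here the columns interact, and a projection can move a column by as much as its current error.

We avoid estimating how far a column moves and ask only how much *worse* it gets. By Pythagoras' theorem, all the projections that follow one RQI step together add no more squared error than is left in the vector just refined. That amount is already of the desired order, and one induction over the sweep finishes the proof.

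*Notation*: Throughout, $A=A^\top\in\mathbb R^{n\times n}$, $n\ge2$, has distinct eigenvalues $\lambda_1,\dots,\lambda_n$, listed in any order, and $Q=[q_1,\dots,q_n]$ is an orthogonal matrix with $Aq_j=\lambda_jq_j$. We put

$$L=\max_{i,j}|\lambda_i-\lambda_j|,\qquad \gamma=\min_{i\ne j}|\lambda_i-\lambda_j|,\qquad \kappa=L/\gamma\ge1 .$$

Norms are Euclidean for vectors and Frobenius for matrices. We write $x^{(j)}$ for column $j$ of $X$, and $\mathcal S$ for the set of real $n\times n$ matrices with unit columns.

## 2. ALGORITHMS

As in [3], the RQI step on a unit vector $x$ is written with the adjugate matrix:

$$\widehat r(x)=\frac{\operatorname{adj}(A-\rho(x)I)\,x}{\|\operatorname{adj}(A-\rho(x)I)\,x\|},\qquad \rho(x)=x^\top Ax. \tag{1}$$

The first algorithm overwrites the columns in place, as specified by equations (4)–(7) of [3].

**Algorithm 2.1** *Choose $X_0\in\mathcal S$. For $k=0,1,2,\dots$, obtain $X_{k+1}$ from $X=X_k$ by the following sweep. For $i=1,\dots,n$:*

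*(a) Replace $x^{(i)}$ by $u=\widehat r(x^{(i)})$.*

*(b) With $P=I-uu^\top$, replace $x^{(j)}$ by $Px^{(j)}/\|Px^{(j)}\|$ for every $j\neq i$.*

From now on, the *error* of a vector $x$ in column $j$ means the squared distance from $q_j$ to the span of $x$,

$$d_j(x)=\min_{t\in\mathbb R}\|q_j-tx\|^2 . \tag{2}$$

Multiplying $x$ by a nonzero scalar does not change its error, and $d_j(0)=1$. For a unit vector,

$$d_j(x)=1-(q_j^\top x)^2=\sum_{l\ne j}(q_l^\top x)^2 . \tag{3}$$

For $X\in\mathcal S$, define the total error and the distance to $Q$ up to column signs by

$$D(X)=\sum_{j=1}^n d_j(x^{(j)}),\qquad e(X)=\min_{\Sigma=\operatorname{diag}(\pm1)}\|X-Q\Sigma\| .$$

With $c=|q_j^\top x^{(j)}|\in[0,1]$, column $j$ contributes $1-c^2$ to $D(X)$ and $2-2c$ to $e(X)^2$. Hence

$$D(X)\le e(X)^2\le 2D(X). \tag{4}$$

The following is Theorem 2.1 of [3], with explicit constants and without the requirement that $X_0$ be orthogonal.

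**Theorem 2.1** *Suppose that $A=A^\top$ has distinct eigenvalues and that $X_0\in\mathcal S$ satisfies $3\kappa D(X_0)<1$, which holds in particular if $\|X_0-Q\|<1/\sqrt{3\kappa}$. Then Algorithm 2.1 never divides by zero, and for all $k\ge0$*

$$D(X_{k+1})\le 9\kappa^2D(X_k)^3. \tag{5}$$

*Consequently $e(X_k)\to0$, and*

$$e(X_{k+1})\le5\kappa\,e(X_k)^3,\qquad \sum_{j=1}^n|\rho(x_k^{(j)})-\lambda_j|\le\frac\gamma3\bigl(3\kappa D(X_0)\bigr)^{3^k}. \tag{6}$$

PROOF. *(i) One RQI step.* Let $x=\sum_l c_lq_l$ be a unit vector with $d:=d_i(x)\le1/(3\kappa)$, and let $\rho=\rho(x)$. By (3),

$$|\rho-\lambda_i|=\Bigl|\sum_{l\ne i}(\lambda_l-\lambda_i)c_l^2\Bigr|\le Ld\le\gamma/3 . \tag{7}$$

Thus $|\lambda_l-\rho|\ge2\gamma/3$ for $l\ne i$. Also $c_i^2=1-d\ge2/3$. The matrix $\operatorname{adj}(A-\rho I)$ multiplies $q_l$ by $\prod_{m\ne l}(\lambda_m-\rho)$, so the numerator in (1) equals the nonzero number $c_i\prod_{m\ne i}(\lambda_m-\rho)$ times

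$$z=q_i+\sum_{l\ne i}\frac{(\lambda_i-\rho)\,c_l}{(\lambda_l-\rho)\,c_i}\,q_l .$$

Therefore $\widehat r(x)$ is defined, and

$$d_i(\widehat r(x))\le\|q_i-z\|^2\le\Bigl(\frac{Ld}{2\gamma/3}\Bigr)^2\frac{d}{2/3}\le4\kappa^2d^3. \tag{8}$$

*(ii) One projection.* Let $u$ be a unit vector and $P=I-uu^\top$. For all $x$ and $t$,

$$q_j-tPx=P(q_j-tx)+(q_j^\top u)\,u .$$

The two terms on the right are orthogonal, and $P$ does not increase lengths. Taking squared norms and minimising over $t$ gives

$$d_j(Px)\le d_j(x)+(q_j^\top u)^2. \tag{9}$$

*(iii) One sweep.* Start a sweep from a matrix in $\mathcal S$ with total error $\delta<1/(3\kappa)$. If $\delta=0$, the columns are $\pm q_j$ and only their signs can change. Otherwise put $w=(3\kappa\delta)^2\in(0,1)$. Give each column weight $w$ until it has had its RQI step, and weight $1$ afterwards. The weighted error after step $i$ is then

$$\Phi_i=\sum_{j\le i}d_j(x^{(j)})+w\sum_{j>i}d_j(x^{(j)}),$$

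evaluated at the columns as they stand at that moment. In particular $\Phi_0=w\delta$.

Suppose the first $i-1$ steps are defined and $\Phi_{i-1}\le w\delta$. All weights are at least $w$, so every column now has error at most $\delta$. Let $d$ be the error of column $i$. By (i), $u=\widehat r(x^{(i)})$ is defined and

$$2d_i(u)\le8\kappa^2\delta^2d\le wd. \tag{10}$$

By (9), projecting column $j\ne i$ raises its error by at most $(q_j^\top u)^2$. By (3), these numbers add up to $d_i(u)$. In particular, each projected column has error at most $\delta+d_i(u)\le 3\delta/2<1$, so it is nonzero and can be normalised.

In the weighted sum, the term of column $i$ changes from $wd$ to $d_i(u)$. The other columns keep their weights, which are at most $1$, so their terms rise by at most $d_i(u)$ in total. By (10),

$$\Phi_i\le\Phi_{i-1}-wd+2d_i(u)\le\Phi_{i-1}.$$

By induction the whole sweep is defined, and it ends with total error $\Phi_n\le w\delta=9\kappa^2\delta^3$.

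Since $w\delta\le\delta$, the argument applies to every subsequent sweep. This proves (5), and hence $3\kappa D(X_k)\le(3\kappa D(X_0))^{3^k}\to0$. The assertions about $e(X_k)$ follow from (4) and $\sqrt{18}<5$. Finally, by (7), the sum in (6) is at most $LD(X_k)=(\gamma/3)\cdot3\kappa D(X_k)$. □

**Remark 2.1** *Convergence has to be understood up to column signs, here and in [3]. Indeed, $\widehat r(q_i)=(-1)^mq_i$, where $m$ is the number of eigenvalues below $\lambda_i$, so some columns alternate in sign even when $X_0=Q$. Ignoring signs is the projective viewpoint mentioned in [3, Remark 2.1]. The usual RQI step, with $(A-\rho(x)I)^{-1}$ in place of the adjugate, agrees with $\widehat r$ up to sign. It therefore satisfies the same bounds for as long as the inverses exist.*

The second algorithm of [3] makes only one projection per step.

**Algorithm 2.2** *Proceed as in Algorithm 2.1, but perform (b) only for $j=i+1$ when $i<n$, and only for $j=1$ when $i=n$.*

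**Theorem 2.2** *Suppose that $A=A^\top$ has distinct eigenvalues and that $X_0\in\mathcal S$ satisfies $3\kappa D(X_0)<1$. Then all conclusions of Theorem 2.1 hold for Algorithm 2.2.*

PROOF. Part (iii) needs only that the error of each column $j\ne i$ rises by at most $(q_j^\top u)^2$. This is also true of a column that is left alone. □

## 3. NUMERICAL EXAMPLE

To show the size of the constants, take $A=\operatorname{diag}\{1,2,9,10,11\}$, the initial matrix of the tracking experiment in [3]. Here $Q=I$ and $\kappa=10$, so both algorithms converge from every $X_0\in\mathcal S$ with $\|X_0-I\|\le0.18$. If $\|X_0-I\|\le0.1$, then (4) and (5) give the following bounds.

| $k$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $D(X_k)\le$ | $10^{-2}$ | $9\cdot10^{-4}$ | $6.6\cdot10^{-7}$ | $2.6\cdot10^{-16}$ | $1.5\cdot10^{-44}$ |

These are guarantees for the fixed matrix $A$ in exact arithmetic, not results of a simulation.

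## 4. DISCUSSION

The only fact needed about the interaction of the columns is the one-line inequality (9). It takes the place of the smoothness analysis, the two derivatives of an $n$-fold composition and the decoupling argument. The monotonicity of $\Phi_i$ then keeps the intermediate vectors near their targets, rules out breakdown and gives the cubic bound, all in one induction. The proof applies unchanged if any subset of the projections is omitted, which explains why the two algorithms have the same local guarantee.

## 5. ACKNOWLEDGEMENT

The algorithms and their qualitative convergence theorems are due to Nikpour, Hüper and Manton [3], and the adjugate form (1) is taken from their paper. Part (i) of the proof is the classical computation for a single vector [1, 2], written out for completeness. A version in terms of spread and gap is the exact-solve case of [7, Theorem 2]. The weighted sum in part (iii) is an instance of the standard device of a Lyapunov, or potential, function.
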